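# Dimension-Free Coresets for Diversity Maximization under Matroid Constraints in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points of a metric space and a matroid on them, max-sum diversity maximization asks for $k$ independent points with the largest sum of pairwise distances. The known one-pass algorithms that match the accuracy of sequential ones need memory exponential in the doubling dimension. Ceccarello, Pietracaprina and Pucci asked whether this can be avoided. We show that it cannot when the arrival order is adversarial, and that the dimension plays no role when the order is random. For every matroid, every fixed $\epsilon>0$ and all large enough $k$, one random-order pass storing $O(k)$ points achieves expected ratio $1/2-\epsilon$ in every metric. It achieves $1-\epsilon$ in every metric of negative type, including Euclidean, Manhattan and angular distances in any dimension. The algorithms run in polynomial time. We prove that the ratio $1/2$ is optimal for memory independent of $n$, and that the number of stored points needed for ratio $1-\epsilon$ in the negative-type case is $k\,2^{\tilde\Theta(1/\epsilon)}$.

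## 1 Introduction

A useful summary of a large collection should contain items that are far from one another, and it must often respect quotas on topics or sources. The problem of *Diversity Maximization under Matroid Constraint* (DMMC) models both requirements. The items are points of a metric space, and the summary must be an independent set of size $k$ in a matroid. We study the most common variant, *sum-DMMC*, which maximizes the sum of the pairwise distances.

When the collection arrives as a stream, the usual strategy is to retain a small *coreset* that contains a good solution. Ceccarello, Pietracaprina and Pucci [10] obtain one by covering the input with clusters of small radius. The number of clusters is exponential in the doubling dimension $D$. Their first open problem asks for strategies that remain efficient when $D$ is large.

Their experiments suggest where to look. They obtain accurate solutions from small coresets on vectors with up to 5000 coordinates, under the angular distance, after permuting the input at random. We prove that these two conditions, a metric of negative type and a random order, suffice for near-optimal solutions with memory linear in $k$. Random order alone suffices to match the best sequential ratio for general metrics.

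### 1.1 Related work

Sequential local search essentially achieves ratio $1/2$ for sum-DMMC [1, 6], and this is optimal under the planted clique hypothesis [6]. For distances of negative type, Cevallos, Eisenbrand and Zenklusen give approximation schemes [12, 13]. These algorithms access the whole input repeatedly.

For constant $D$, the one-pass algorithm of [10], which builds on [11], loses only a factor $1-\epsilon$ with respect to a sequential algorithm. It stores $O(k(k/\epsilon)^D)$ points for partition matroids and $O(k^2(k/\epsilon)^D)$ points for transversal matroids. It has no worst-case memory guarantee for other matroids. The streaming result for negative type in [13, Corollary 4] is also exponential in $D$.

Without assumptions on $D$, composable coresets that lose a constant factor are known for cardinality constraints [21] and partition matroids [23]. The closest result to ours that exploits randomness is due to Epasto, Mirrokni and Zadimoghaddam [16]. Under a cardinality constraint, they asymptotically reach ratio $1/2$ on a randomly partitioned input.

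We use several known ideas. Cutting a random stream into windows is standard in submodular maximization [3, 8, 17]. Guessing a sample of an unknown subset comes from geometric clustering [5, 22]. Our rule for negative type is a matroid version of the farthest-point iteration of Bădoiu and Clarkson [4]. Our rule for general metrics uses exponential weights [18], with regret measured against a quantile of the experts as in [14].

### 1.2 Our contribution

The table summarizes the results for large $k$. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$, and $\alpha>0$ is a constant.

| Order | Metrics | Ratio | Points stored | Theorem |
|---|---|---|---|---|
| random | negative type | $1-\epsilon$ | at most $k\,2^{\tilde O(1/\epsilon)}$ | 3 |
| random | all | $1/2-\epsilon$ | at most $k\,2^{\tilde O(1/\epsilon^5)}$ | 3 |
| random | Euclidean | $1-\epsilon$ | $\Omega(k\,2^{\Omega(1/\epsilon)})$ | 5 |
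| random | all | $1/2+\alpha$ | $\Omega(n/k^2)$ | 6 |
| adversarial | doubling dimension $D$ | $1/3+\alpha$ | $\Omega(k\,2^D)$ | 7 |

The upper bounds hold for every matroid and do not require knowledge of $n$. To our knowledge, they are the first one-pass algorithms to reach these ratios under matroid constraints with memory independent of both $n$ and $D$. Small values of $k$ are covered by Theorem 4, at an additional loss of $1/k$ for general metrics and $O((\log k)/k)$ for negative type.

The main difficulty is that a matroid prevents early commitment. Which stored points should be used depends on points that have not yet arrived, while the choice of later points depends on which earlier ones are used. We keep a maximum-weight basis of each window. Each basis contains an unknown subset that can replace the optimal points of that window. We show that it suffices to guess *one* random point from each of a constant number of these subsets.

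For negative type, the guessed points locate the centroid of a good solution. In a general metric, a point can be far from all the guesses and yet close to the subsets they came from. There we use the guesses as feedback for an online learner, which forces the later subsets to be far, on average, from almost every earlier stored point.

### 1.3 Organization of the paper

Section 2 fixes the notation and the model. Section 3 constructs and analyzes the coresets, and Section 4 turns them into streaming algorithms. Section 5 proves the lower bounds. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Matroids

Let $\mathcal M$ be a matroid on a set $S$ of $n$ points, in which every singleton is independent. After truncation we may assume that its rank is exactly $k\ge2$. We refer to [24] for standard matroid theory.

A maximum-weight basis of a set $W$ can be maintained as the points of $W$ arrive: insert each point and, if a circuit appears, delete a lightest point of the circuit. Ties are broken deterministically. Each point costs $O(k)$ independence queries.

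**Fact 1.** *Let $T$ be a maximum-weight basis of $W\subseteq S$ for weights $w$, and let $J\subseteq S$ be independent. There is a set $P\subseteq T$ such that $|P|=|J\cap W|$, $w(P)\ge w(J\cap W)$, and $(J\setminus W)\cup P$ is independent.*

*Proof.* Let $e\in(J\cap W)\setminus T$. By optimality of $T$, the points of $T$ of weight at least $w(e)$ span $e$. Since $J-e$ does not span $e$, one of these points, say $f$, lies outside the span of $J-e$. Replace $J$ by the independent set $J-e+f$, and repeat until $J\cap W\subseteq T$. ∎

**Fact 2** (Brualdi [7])**.** *For any two bases $O$ and $X$ there is a bijection $\psi:O\to X$ such that $O-o+\psi(o)$ is a basis for every $o\in O$.*

### 2.2 Problem definition

Let $d$ be a metric on $S$, where distinct points may share a location. For vectors $x,y\in\mathbb R^S$ put $d(x,y)=\sum_{u,v}x_uy_v\,d(u,v)$. Points and sets are identified with their indicator vectors. The *diversity* of $X$ and its average distance are
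$$\operatorname{div}(X)=\tfrac12d(X,X),\qquad \rho(X)=\operatorname{div}(X)\Big/\binom{|X|}2 .$$
We fix a basis $O$ of maximum diversity, and write $\mathrm{OPT}=\operatorname{div}(O)$ and $\rho=\rho(O)$. The value $\rho$ is called the *average farness* in [10]. We may assume $\rho>0$. Note that $\mathrm{OPT}\le k^2\rho/2$.

Summing the triangle inequality over the pairs of a set $X$ with $|X|\ge2$ gives
$$d(p,X)\ge |X|\,\rho(X)/2\qquad\text{for every }p\in S.\tag{1}$$

A streaming algorithm *stores $s$ points* if it holds at most $s$ points at any time. It may query distances and independence only among the points it holds, and it must output a basis made of such points. It has *ratio* $r$ if the expected diversity of its output is at least $r\cdot\mathrm{OPT}$. In the random-order model, the expectation is also over a uniform permutation of $S$. Queries and arithmetic operations, including exponentiation, have unit cost.

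### 2.3 Metrics of negative type

The metric is of *negative type* if $d(x,x)\le0$ whenever $\sum_ux_u=0$. Equivalently, $d(u,v)=\|\phi(u)-\phi(v)\|^2$ for some map $\phi$ into a Euclidean space. Euclidean, Manhattan, angular and Jaccard distances have this property [13, 15]. The map $\phi$ appears only in the analysis.

If $\mu_X$ is the centroid of $\phi(X)$, expanding the squares gives
$$\frac{\operatorname{div}(X)}{|X|^2}=\frac1{|X|}\sum_{u\in X}\|\phi(u)\|^2-\|\mu_X\|^2,\tag{2}$$
$$\frac{d(X,Y)}{|X||Y|}=\frac{\operatorname{div}(X)}{|X|^2}+\frac{\operatorname{div}(Y)}{|Y|^2}+\|\mu_X-\mu_Y\|^2.\tag{3}$$

## 3 Coresets

We begin with an exchange argument familiar from local search [1, 6]. It shows that no independent set lies far from the optimum.

**Lemma 1.** *Every independent set $X$ satisfies $d(X,O)\le k(k+1)\rho$.*

*Proof.* We may assume that $X$ is a basis. Take $\psi$ from Fact 2. Optimality of $O$ gives $d(\psi(o),O-o)\le d(o,O)$. By the triangle inequality,
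$$(k-1)\,d(\psi(o),o)\le d(\psi(o),O-o)+d(o,O)\le2d(o,O).$$
Hence $d(\psi(o),O)\le\frac{k+1}{k-1}d(o,O)$. Sum over $o$ and use $d(O,O)=k(k-1)\rho$. ∎

### 3.1 Coreset construction

Fix $\epsilon\in(0,1/2)$ and put $\delta=1/\lceil50/\epsilon\rceil$. The construction uses an integer $\tau\ge2/\delta$, which depends only on $\epsilon$ and is chosen below. Throughout this section we assume
$$k\ge k_0:=4\tau\delta^{-2}\ln(\tau/\delta).$$
We also assume that $\tau$ disjoint intervals of stream positions are fixed in advance, each of length at least $(1-3\delta)n/\tau$. Section 4.1 provides them without knowledge of $n$. The sets $W_1,\dots,W_\tau$ of points arriving in these intervals, in order, are the *windows*.

Put $h=\lceil(1-4\delta)k/\tau\rceil$ and $K=\tau h$. Then $h\ge1/\delta$ and $(1-4\delta)k\le K\le k$. Call the stream *balanced* if every window contains at least $h$ points of $O$. In that case, let $I_t$ consist of the first $h$ points of $O$ in $W_t$.

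**Lemma 2.** *The stream is balanced with probability at least $1-\delta$. Conditioned on this event, $\mathbb E\,\rho(I_t)=\rho$ for every $t$.*

*Proof.* The variable $|O\cap W_t|$ is hypergeometric with mean $\nu\ge(1-3\delta)k/\tau\ge k/(2\tau)$. If it is smaller than $h$, then it is smaller than $(1-\delta)\nu$. The Chernoff bound holds for sampling without replacement [20], so this has probability at most $e^{-\delta^2\nu/2}\le\delta/\tau$. A union bound proves the first claim.

Balance depends only on the set of positions occupied by $O$. Given that set, each $I_t$ is a uniform $h$-subset of $O$, which proves the second claim. ∎

A *thread* performs the following steps for $t=1,\dots,\tau$.

1. From $T_1,z_1,\dots,T_{t-1},z_{t-1}$, compute a nonnegative vector $\pi_t$ supported on $T_1\cup\dots\cup T_{t-1}$.
2. While $W_t$ arrives, compute a maximum-weight basis $T_t$ of $W_t$ for the weights $e\mapsto d(\pi_t,e)$.
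3. Draw a *landmark* $z_t$ uniformly from $T_t$.

The deterministic rule in Step 1 depends on the class of metrics. We run $N=\lceil(2\tau)^\tau\ln(1/\delta)\rceil$ independent threads on the same stream. The coreset $T$ is the union of all their sets $T_t$ and of one arbitrary basis of $S$.

For the analysis, fix a balanced stream and a thread. Start from the independent set $I_1\cup\dots\cup I_\tau$, and apply Fact 1 to $W_1,\dots,W_\tau$ in turn, resolving choices by a fixed rule. This replaces each $I_t$ by a set $P_t\subseteq T_t$ of $h$ *proxies*. Their union $P$ is independent, has size $K$, and
$$d(\pi_t,P_t)\ge d(\pi_t,I_t)\qquad\text{for every }t.\tag{4}$$
The set $P_t$ is determined by the stream and by $z_1,\dots,z_{t-1}$. The algorithm does not know it.

A thread is *faithful* if $z_t\in P_t$ for every $t$. In the *ideal experiment*, the stream is conditioned on being balanced, and a single thread draws each $z_t$ uniformly from $P_t$. We write $\mathbb E^*$ for expectation in this experiment.

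**Lemma 3.** *Let $Y\ge0$ be a function of the stream and of the landmarks of a thread. Let $\hat Y$ be its value on the first faithful thread, or $0$ if the stream is unbalanced or no thread is faithful. Then $\mathbb E\,\hat Y\ge(1-2\delta)\,\mathbb E^*Y$.*

*Proof.* Fix a balanced stream. The size $r_t\le k$ of $T_t$ is the rank of $W_t$, whatever the earlier landmarks are. Thus every possible landmark sequence has probability $\prod_t1/r_t$. Exactly $h^\tau$ sequences are faithful, and the ideal experiment gives each of them probability $h^{-\tau}$. A thread conditioned on being faithful therefore has the ideal law.

A thread is faithful with probability at least $(h/k)^\tau\ge(2\tau)^{-\tau}$, so some thread is faithful with probability at least $1-\delta$. By independence, the first such thread has the ideal law. Averaging over the stream and applying Lemma 2 completes the proof. ∎

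### 3.2 Metrics of negative type

Set $\tau=\lceil4\delta^{-1}\ln(1/\delta)\rceil$, so that the harmonic number $H_\tau$ is at most $\delta\tau$. Let $Z_t=\{z_1,\dots,z_t\}$, and let $\pi_t$ be the indicator vector of $Z_{t-1}$. Each point is thus weighted by its total distance from the previous landmarks.

**Theorem 1.** *If $d$ is of negative type, then $\mathbb E^*\operatorname{div}(P)\ge(1-19\delta)\,\mathrm{OPT}$.*

*Proof.* We first show that the landmarks are diverse. Let $F_t=\mathbb E^*\operatorname{div}(Z_t)$. Given the stream and $Z_t$, the mean of $d(Z_t,z_{t+1})$ is $d(Z_t,P_{t+1})/h$. By (4) and (3),
$$\frac{d(Z_t,P_{t+1})}h\ge\frac{d(Z_t,I_{t+1})}h\ge\frac{\operatorname{div}(Z_t)}t+t\,\frac{\operatorname{div}(I_{t+1})}{h^2}.$$
Take expectations, apply Lemma 2, add $F_t$ and divide by $t+1$. This gives
$$\frac{F_{t+1}}{t+1}\ge\frac{F_t}t+\frac t{t+1}\Big(1-\frac1h\Big)\frac\rho2.\tag{5}$$
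Since $F_1=0$, summing over $t$ yields
$$\frac{F_\tau}{\tau^2}\ge\Big(1-\frac{H_\tau}\tau\Big)\Big(1-\frac1h\Big)\frac\rho2\ge(1-2\delta)\frac\rho2.\tag{6}$$

We now transfer this bound to $P$. Some care is needed, because later proxies depend on earlier landmarks. Translate $\phi$ so that $\mu_O=0$, and let $A=\frac1K\sum_{p\in P}\|\phi(p)\|^2$. For a basis $X\supseteq P$, equation (2) gives
$$d(X,O)=k\sum_{u\in X}\|\phi(u)\|^2+\mathrm{OPT}.$$
By Lemma 1, it follows that $A\le(k+3)\rho/(2K)$ in every outcome. Therefore
$$\Big(1+\frac2\tau\Big)A\le\frac{(1+\delta)^2}{1-4\delta}\cdot\frac\rho2\le(1+7\delta)\frac\rho2.\tag{7}$$

Write $Z=Z_\tau$. Each $z_t$ is conditionally uniform in $P_t$, so $\mathbb E^*\frac1\tau\sum_t\|\phi(z_t)\|^2=\mathbb E^*A$. By (2),
$$\mathbb E^*\|\mu_Z\|^2=\mathbb E^*A-F_\tau/\tau^2.$$
Given the stream, the vectors $\phi(z_t)-\mu_{P_t}$ are martingale differences. Hence
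$$\mathbb E^*\|\mu_Z-\mu_P\|^2=\frac1{\tau^2}\sum_t\mathbb E^*\|\phi(z_t)-\mu_{P_t}\|^2\le\frac{\mathbb E^*A}\tau.$$
Using $\|\mu_P\|^2\le2\|\mu_Z\|^2+2\|\mu_Z-\mu_P\|^2$, and then (6) and (7), we obtain
$$\frac{\mathbb E^*\operatorname{div}(P)}{K^2}=\mathbb E^*A-\mathbb E^*\|\mu_P\|^2\ge\frac{2F_\tau}{\tau^2}-\Big(1+\frac2\tau\Big)\mathbb E^*A\ge(1-11\delta)\frac\rho2.$$
The theorem follows from $K^2\ge(1-8\delta)k^2$. ∎

### 3.3 General metrics

Set $L=\lceil64\delta^{-4}\ln(1/\delta)\rceil$ and $\tau=L/\delta$. Group the windows into $1/\delta$ *epochs* of $L$ consecutive windows. In the first epoch, let $\pi_t=0$.

At the start of epoch $j\ge2$, let $U_j$ be the union of the bases that the thread has computed so far. Consider the balls $Q=\{p\in U_j:d(p,c)\le r\}$, with $c\in U_j$, that satisfy
$$\operatorname{rank}(U_j\setminus Q)\le\delta k.$$
Let $Q_j$ be one of smallest radius, and let $\Delta_j$ be its diameter. Put $\eta_j=\delta^2/\Delta_j$, or $\eta_j=0$ if $\Delta_j=0$. For each window $t$ of epoch $j$, let $\pi_t$ be the probability distribution on $Q_j$ with
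$$\pi_t(p)\propto\exp\Big(-\eta_j\sum_{s<t,\ s\text{ in epoch }j}d(p,z_s)\Big).$$

The rank condition removes outliers without any estimate of $\rho$, as the next lemma shows.

**Lemma 4.** *In every outcome, $\Delta_j\le8\rho/\delta$.*

*Proof.* Let $C=\{u\in S:d(u,O)\le2k\rho/\delta\}$. By Lemma 1, the rank of $S\setminus C$ is at most $\delta(k+1)/2\le\delta k$. For $u,v\in C$ we have $k\,d(u,v)\le d(u,O)+d(v,O)$, so $d(u,v)\le4\rho/\delta$.

If $U_j$ meets $C$, the ball of radius $4\rho/\delta$ around a point of $U_j\cap C$ satisfies the rank condition. Otherwise every ball does. In both cases $Q_j$ has radius at most $4\rho/\delta$. ∎

Let $q_j=\min\{\lfloor\delta k\rfloor,|Q_j|\}$. For a vector $x\ge0$, let $x^j$ be its restriction to the windows of epoch $j$. Define $\theta_j(x)$ as the average of the $q_j$ smallest values of $d(p,x^j)$ over $p\in Q_j$.

**Lemma 5.** *For every $j\ge2$, $\ \mathbb E^*\theta_j(P)\ge(1/2-8\delta)\,Lh\rho$.*

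*Proof.* Condition on the stream and on the landmarks of the earlier epochs. This fixes $Q_j,q_j,\Delta_j$ and $\eta_j$, whose subscripts we drop. Sums over $t$ range over epoch $j$. For $p\in Q$ define
$$a_t(p)=d(\pi_t,z_t)-d(p,z_t),\qquad \bar a_t(p)=\frac{d(\pi_t,P_t)-d(p,P_t)}h.$$
Thus $\bar a_t(p)$ is the mean of $a_t(p)$ given the previous landmarks. Since $\pi_t$ is a probability distribution, (4) and (1) give $d(\pi_t,P_t)\ge h\rho(I_t)/2$. If $Q'$ is a set of $q$ points attaining $\theta_j(P)$, it follows that
$$\frac{\theta_j(P)}h\ge\sum_t\frac{\rho(I_t)}2-R,\qquad\text{where }R=\frac1q\sum_{p\in Q'}\sum_t\bar a_t(p).\tag{8}$$

We show that the conditional mean of $R$ is at most $L\delta^2\Delta$. If $\Delta=0$ then $R=0$, so assume $\Delta>0$. For any $f:Q\to\mathbb R$, Jensen's inequality gives
$$\frac1q\sum_{p\in Q'}f(p)\le\frac1\eta\ln\Big(\frac1q\sum_{p\in Q}e^{\eta f(p)}\Big).\tag{9}$$
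We also use Hoeffding's lemma [20]: a centered variable $\xi$ confined to an interval of length $\ell$ satisfies $\mathbb Ee^{\eta\xi}\le e^{\eta^2\ell^2/8}$.

By the triangle inequality, the values $a_t(p)$ for $p\in Q$ lie in an interval of length $\Delta$, however far $z_t$ is from $Q$. They have mean zero under $\pi_t$. Moreover, $\pi_t(p)$ is proportional to $\exp(\eta\sum_{s<t}a_s(p))$, with $s$ in the current epoch. Each window therefore multiplies the sum of these exponentials by at most $e^{\eta^2\Delta^2/8}$, and
$$\sum_{p\in Q}e^{\eta\sum_ta_t(p)}\le|Q|\,e^{L\eta^2\Delta^2/8}.$$
For fixed $p$ we have $|a_t(p)|\le\Delta$. So $\bar a_t(p)-a_t(p)$ is a martingale difference with conditional range of length at most $2\Delta$, and
$$\mathbb E^*\sum_{p\in Q}e^{\eta\sum_t(\bar a_t(p)-a_t(p))}\le|Q|\,e^{L\eta^2\Delta^2/2}.$$
Apply (9) to $\sum_ta_t$ and to $\sum_t(\bar a_t-a_t)$, and use concavity of the logarithm. The conditional mean of $R$ is at most
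$$\frac2\eta\ln\frac{|Q|}q+\frac58L\eta\Delta^2=\Delta\Big(\frac2{\delta^2}\ln\frac{|Q|}q+\frac58L\delta^2\Big).$$
Since $|Q|\le\tau k$, we have $|Q|/q\le2L/\delta^2\le\delta^{-9}$. The first term in parentheses is thus at most $18\delta^{-2}\ln(1/\delta)\le\frac38L\delta^2$, which proves the claimed bound on $R$.

By Lemma 4, $L\delta^2\Delta\le8\delta L\rho$. Remove the conditioning in (8) and apply Lemma 2. ∎

These bounds combine into a concave lower estimate of the diversity, which will let us find a solution efficiently. Let $\mathcal P$ be the set of vectors $x$ in the independent-set polytope of $\mathcal M$ that are supported on $T_1\cup\dots\cup T_\tau$ and have mass exactly $h$ on each $T_t$. For a balanced stream, $P\in\mathcal P$. Define
$$\Gamma(x)=\sum_{j=2}^{1/\delta}c_j\,\theta_j(x),\qquad c_j=\max\{0,\ (j-1)Lh-2\delta k\}.$$
The thread knows both $\mathcal P$ and $\Gamma$.

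**Theorem 2.** *In every metric, $\frac12d(x,x)\ge\Gamma(x)$ for all $x\in\mathcal P$, and $\mathbb E^*\Gamma(P)\ge(1/2-15\delta)\,\mathrm{OPT}$.*

*Proof.* A vector $x\in\mathcal P$ has mass $(j-1)Lh$ on $U_j$. By the rank condition, at most $\delta k$ of this mass lies outside $Q_j$. Since $x\le1$, at most $\delta k$ lies on the $q_j$ points that define $\theta_j(x)$. Every other point $p\in Q_j$ has $d(p,x^j)\ge\theta_j(x)$. Counting only pairs from different epochs, we get
$$\tfrac12d(x,x)\ge\sum_{j\ge2}\sum_{p\in U_j}x_p\,d(p,x^j)\ge\Gamma(x).$$

For the second claim, the coefficients $c_j$ are deterministic. Using $Lh=\delta K$,
$$Lh\sum_jc_j\ge\frac{(1-\delta)K^2}2-2\delta kK\ge(1-13\delta)\frac{k^2}2.$$
Lemma 5 now gives $\mathbb E^*\Gamma(P)\ge(1/2-8\delta)(1-13\delta)k^2\rho/2\ge(1/2-15\delta)\,\mathrm{OPT}$. ∎

## 4 DMMC algorithms

### 4.1 Streaming coreset construction

To avoid knowing $n$, we try a geometric sequence of window lengths. Fix $\beta\in(0,1/50]$. For every integer $\lambda$ of the form $\lceil(1+\beta)^i\rceil$ with $i\ge0$, we start a *run* of the construction after position $\lambda$. Its $t$-th window occupies positions $t\lambda+1,\dots,(t+1)\lambda$. When a run completes its $\tau$ windows, all runs with smaller $\lambda$ are deleted. At the end of the stream we use the last completed run.

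**Lemma 6.** *Let $\tau\ge1/\beta$. At most $O(\beta^{-1}\log\tau)$ runs are stored at any time. If $n\ge\tau/\beta$, the windows of the last completed run have length at least $(1-3\beta)n/\tau$.*

*Proof.* At position $i$, the unfinished runs have $i/(\tau+1)<\lambda\le i$, and at most one completed run is stored. This proves the first claim.

The length that follows $\lambda$ is at most $(1+\beta)\lambda+1$. For the last completed run we therefore have $(1+\beta)\lambda+1>n/(\tau+1)$. Hence
$$\lambda\ge(1-\beta)\Big(1-\frac1\tau-\frac\tau n\Big)\frac n\tau\ge(1-3\beta)\frac n\tau.\qquad∎$$

The selected run depends only on $n$. With $\beta=\delta$ and $n\ge k\ge k_0$, it meets the assumptions of Section 3.

### 4.2 Final algorithms

In a general metric, running local search on the coreset could lose a second factor of two. We instead maximize $\Gamma$ and round the result. Rounding bounds of the following kind appear in [12, 19]; we include a short proof.

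**Lemma 7.** *Given $x\in\mathcal P$, one can sample in polynomial time an independent set $X$ with $\mathbb E\operatorname{div}(X)\ge(1-2/K)\cdot\frac12d(x,x)$.*

*Proof.* The vector $x$ lies in the base polytope of the truncation of $\mathcal M$ to rank $K$. Randomized pipage rounding [9] turns it into a basis $X$ of that truncation in polynomially many steps. Each step selects coordinates $u,v$ and changes them by $+\xi$ and $-\xi$, where $\xi$ has conditional mean zero.

Such a step decreases the expected value of the quadratic form by $\mathbb E[2\xi^2d(u,v)]$. For the initial vector $x$, the triangle inequality gives $d(u,v)\le(d(u,x)+d(v,x))/K$. Each coordinate $u$ is a martingale that ends in $\{0,1\}$, so its expected squared increments sum to $x_u(1-x_u)\le x_u$. The total expected decrease is thus at most $\frac2K\sum_ux_u\,d(u,x)=\frac2Kd(x,x)$. ∎

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are one-pass random-order algorithms for sum-DMMC, under any matroid, with the following guarantees.*

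*(a) For metrics of negative type and $k\ge k_0=\tilde O(\epsilon^{-3})$, the ratio is $1-\epsilon$, and $k\,2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ points and numbers are stored.*

*(b) For all metrics and $k\ge k_0=\tilde O(\epsilon^{-7})$, the ratio is $1/2-\epsilon$, and $k\,2^{O(\epsilon^{-5}\log^2(1/\epsilon))}$ points and numbers are stored.*

*For fixed $\epsilon$, the pass takes time $O(nk+\mathrm{poly}(k)\log n)$. The solution is then extracted in time polynomial in $k$ and the encoding length of the stored distances.*

*Proof.* A thread stores $O(\tau k)$ points and numbers. By Lemma 6, the total is $O(\delta^{-1}\log\tau)\cdot N\tau k=k\,2^{O(\tau\log\tau)}$. A thread spends time $O(\tau k)$ per point and $\mathrm{poly}(\tau k)$ per window, and $O(\delta^{-1}\log n)$ runs are started. This gives the bounds on memory and on the time of the pass.

(a) By Theorem 1 and Lemma 3, the best basis inside $T$ has expected diversity at least $(1-21\delta)\mathrm{OPT}$. For negative type and a matroid of rank $k$, the algorithm of [13, Theorem 1] finds a $(1-5/k)$-approximation on $T$ in time $O(|T|k^2\log k)$. The resulting ratio is at least $1-22\delta\ge1-\epsilon$.

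(b) In each thread with $\mathcal P\ne\emptyset$, maximize $\Gamma$ over $\mathcal P$. This is a linear program, since each $\theta_j$ is a minimum of linear functions. The ellipsoid method solves it in polynomial time: the constraints for $\theta_j$ are separated by sorting, and the matroid polytope has a polynomial-time separation algorithm [24].

Round each optimum by Lemma 7 and extend the result to a basis inside $T$. Return the best basis found, or any basis if there is no candidate. For a balanced stream, the optimum in each thread is at least $\Gamma(P)\ge0$. By Theorem 2 and Lemma 3, the ratio is at least
$$(1-2/K)(1-2\delta)(1/2-15\delta)\ge1/2-17\delta\ge1/2-\epsilon.\qquad∎$$

The random order entered this proof only through Lemma 2. Theorem 3 therefore remains true if only the points of one optimal solution receive uniformly random positions, and an adversary then arranges all the others.

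Part (a) also holds for the *bipartition* objective of [10], the minimum of $d(Q,X\setminus Q)$ over the subsets $Q\subset X$ of size $a=\lfloor k/2\rfloor$. Indeed, (3) shows that every such cut is at least $(a/k)\operatorname{div}(X)$, while the average cut is $a(k-a)\rho(X)$. The ratio of these bounds is at least $1-2/k$, so the same output has ratio $1-23\delta$.

### 4.3 Small values of $k$

When $k<k_0$, we can afford to guess every proxy.

**Theorem 4.** *For every $k\ge2$ and $\epsilon\in(0,1/2)$, under any matroid, one random-order pass storing $k\,2^{\mathrm{poly}(1/\epsilon)}$ points achieves ratio $1/2-1/k-\epsilon$ in every metric, and ratio $1-2H_k/k-\epsilon$ in metrics of negative type.*

*Proof.* By Theorem 3 we may assume $k\le\mathrm{poly}(1/\epsilon)$. Apply Lemma 6 with $\beta=\delta/k$ and $\tau=k^2/\delta$. Streams with $n<\tau/\beta$ are stored in full and solved by enumeration. For longer streams, some point of $O$ misses all windows with probability at most $3k\beta=3\delta$, and two share a window with probability at most $\binom k2/\tau\le\delta$. Condition on neither event occurring, and let $o_1,\dots,o_k$ be the points of $O$ in arrival order.

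Run one thread for every choice of $k$ windows and $k$ indices in $\{1,\dots,k\}$. There are at most $(\tau k)^k$ threads. In its $j$-th chosen window, a thread computes a maximum-weight basis for $d(Z_{j-1},\cdot)$. It takes as $z_j$ the element with the $j$-th chosen index, and stops if there is none. We output the best independent set $Z_k$, or an arbitrary basis if there is none.

Let $R_j=\{o_{j+1},\dots,o_k\}$. Applying Fact 1 successively identifies a thread in which every $Z_j\cup R_j$ is a basis and $d(Z_j,z_{j+1})\ge d(Z_j,o_{j+1})$. Condition on the positions of all points outside $O$ and on $o_1,\dots,o_j$. Then $Z_j$ is determined and $o_{j+1}$ is uniform in $R_j$. Hence
$$\mathbb E\,d(Z_j,z_{j+1})\ge\frac{\mathbb E\,d(Z_j,R_j)}{k-j},$$
where $R_j$ is a uniform $(k-j)$-subset of $O$.

By (1), the right side is at least $j\rho/2$ for $j\le k-2$. Summing gives $\mathbb E\operatorname{div}(Z_k)\ge(1/2-1/k)\,\mathrm{OPT}$. For negative type, (3) gives recurrence (5) with $t=j$ and $h=k-j$. Summing it gives $\mathbb E\operatorname{div}(Z_k)\ge k(k-2H_k)\rho/2$. The initial conditioning costs at most $4\delta\le\epsilon$ in either ratio. ∎

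## 5 Lower bounds

The bounds in this section hold in the model of Section 2.2. They allow unlimited time and unlimited memory for anything other than points. Each proof uses a random instance and bounds the average ratio, which implies the bound for some fixed instance.

### 5.1 Dependence on the accuracy

The exponential dependence on $1/\epsilon$ in Theorem 3(a) is necessary. In the hard instance, the matroid determines which points are useful, but its oracle reveals this only after many of them have passed.

**Theorem 5.** *For every small enough $\epsilon>0$ there are arbitrarily large $k$ for which every one-pass random-order algorithm with ratio $1-\epsilon$ stores $\Omega(k\,2^{\Omega(1/\epsilon)})$ points. This holds for Euclidean distances and partition matroids given by an independence oracle.*

*Proof.* Let $m=\lfloor1/(30000\epsilon)\rfloor$ and $\gamma=1/30$. Let $b$ be a large integer and put $c=bm$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection therefore gives a code $\mathcal C\subseteq\{\pm1\}^m$ with $|\mathcal C|\ge e^{m/8}$ and pairwise distances at least $m/4$.

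The points are unit vectors. For each $i\le m$ and each sign $\omega$, the category $A_{i,\omega}$ consists of $2b$ copies of $\omega e_i$. One further category $B$ contains $c$ points of each *type* $v\in\mathcal C$. A point $y$ of type $v$ is
$$y=-\frac\gamma m\sum_iv_ie_i+\sqrt{1-\gamma^2/m}\;f_y,$$
where all the vectors $e_i$ and $f_y$ are orthonormal. Draw $\sigma\in\mathcal C$ uniformly. Give capacity $2b$ to $A_{i,\sigma_i}$, capacity $b$ to $A_{i,-\sigma_i}$, and capacity $c$ to $B$. The rank is $k=4bm$. Only the capacities depend on $\sigma$.

We first show that a good basis needs many points of type $\sigma$. The distance from a point of type $v$ to $\omega e_i$ is $\sqrt{2+2\gamma\omega v_i/m}$. Its two possible values differ by at least $\sqrt2\gamma/m$. Consider the total distance from a point of $B$ to the part of a basis outside $B$. For a type $v\ne\sigma$, this total is smaller than for type $\sigma$ by at least
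$$\frac m4\cdot b\cdot\frac{\sqrt2\gamma}m\ge\frac{b\gamma}3.$$
Distances within $B$ lie between $\sqrt{2-2\gamma^2/m}$ and $\sqrt{2+2\gamma^2/m}$, so they differ by at most $2\gamma^2/m$. Their sum varies by at most $cb\gamma^2$ between bases. Pairs outside $B$ contribute equally to all bases.

Now take a basis with at most $4c/5$ points of type $\sigma$, and compare it with one containing all $c$ of them. It loses at least $cb(\gamma/15-\gamma^2)=cb/900$. Since $\mathrm{OPT}\le k^2=16cbm$, this is at least a fraction $1/(14400m)$ of the optimum.

Consider the first $\lfloor n/3\rfloor$ arrivals. For large $b$, with probability at least $2/3$, they include at most $b$ points of every $A_{i,\omega}$ and at least $3c/10$ points of every type. Fix such an order and the coins of the algorithm. All oracle answers on this prefix are the same for every $\sigma$. The set of at most $s$ points held at its end is thus independent of $\sigma$.

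Suppose $s\le c|\mathcal C|/40$. By Markov's inequality, with probability at least $3/4$ this set contains at most $c/10$ points of type $\sigma$. At most $7c/10$ more arrive later, so the output has at most $4c/5$ of them. This happens with overall probability at least $1/2$. The ratio is then at most $1-1/(28800m)<1-\epsilon$. Hence $s>c|\mathcal C|/40\ge ke^{m/8}/160$. ∎

### 5.2 Approximation ratio

The planted instance used for computational hardness in [6] also gives an unconditional memory bound. It shows that the ratio in Theorem 3(b) is optimal, and that Theorem 3(a) needs a lower bound on $k$.

**Theorem 6.** *A one-pass random-order algorithm storing $s$ points has ratio at most $1/2+sk^2/n$ on general metrics, and at most $1-1/k+sk^2/n$ on metrics of negative type, even under a cardinality constraint.*

*Proof.* Choose a uniform $k$-subset $O$. Let the distances within $O$ be $1+\kappa$, where $0<\kappa\le1$, and let all other distances be $1$. This is a metric. For $\kappa=1/(k-1)$ it is of negative type, since $\sum_ux_u=0$ implies $d(x,x)\le-\|x\|^2+\kappa(k-1)\|x\|^2=0$.

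Fix the order and the coins, and run the algorithm with all distances equal to $1$. At most $sn$ pairs are ever held together. Except with probability $sk^2/n$, none of them lies within $O$. In that case the true execution is identical, and its output has diversity $\mathrm{OPT}/(1+\kappa)$. Take $\kappa=1$ and $\kappa=1/(k-1)$. ∎

### 5.3 Adversarial order

Finally, the exponential dependence on $D$ in [10] is unavoidable in adversarial order. We adapt the idea of Agarwal and Sharathkumar [2] of revealing the important earlier point at the end of the stream.

**Theorem 7.** *Let $\alpha\in(0,1/2]$, let $k\ge1/\alpha$, and let $D\ge1$ be an integer. A one-pass algorithm with ratio $1/3+\alpha$ in adversarial order, for partition matroids in metrics of doubling dimension at most $D$, stores at least $\alpha^2k(2^D-1)/4$ points. For Euclidean distances, the same holds for ratio $1/\sqrt2+\alpha$.*

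*Proof.* Put $m=2^D-1$ and $b=\lfloor\alpha k\rfloor\ge\alpha k/2$. The stream starts with $b$ copies of each of $m$ locations $a_1,\dots,a_m$, in a category of capacity $b$. It ends with $k-b$ copies of a location $z$, in a category of capacity $k-b$. There are only $2^D$ locations, so the doubling dimension is at most $D$.

Draw $\sigma\in\{1,\dots,m\}$ uniformly. Set $d(a_i,a_j)=2$ for $i\ne j$, $d(z,a_\sigma)=3$, and $d(z,a_i)=1$ for $i\ne\sigma$. The first part of the stream reveals nothing about $\sigma$. So the number $Y$ of retained copies of $a_\sigma$ has mean at most $s/m$.

We have $\mathrm{OPT}\ge3b(k-b)$, while the output has diversity at most $(k-b)(b+2Y)+b^2$. Since $b/(k-b)\le2\alpha$, the ratio is at most
$$\frac13+\frac{2s}{3mb}+\frac{2\alpha}3.$$
This forces $s\ge\alpha mb/2$.

In the Euclidean case, take $a_i=e_i$ and $z=-e_\sigma$. The same computation bounds the ratio by $\frac1{\sqrt2}+(1-\frac1{\sqrt2})\frac s{mb}+\frac\alpha{\sqrt2}$, which forces $s\ge\alpha mb$. ∎

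## 6 Conclusions

For one-pass sum-DMMC, the cost of high dimension depends on the arrival order. In adversarial order, matching the sequential ratios requires memory exponential in the doubling dimension. In random order, memory linear in $k$ suffices for every matroid, up to a loss that vanishes as $k$ grows.

The dependence on $\epsilon$ makes our algorithms mainly of theoretical interest. For negative type it is necessary in the oracle model, up to logarithmic factors in the exponent. We do not know whether memory $\mathrm{poly}(k/\epsilon)$ suffices for ratio $1/2-\epsilon$ in general metrics, or for ratio $1-\epsilon$ in the negative-type case when the capacities of a partition matroid are known in advance. We also leave open the best dimension-free ratios for the star, tree and cycle objectives of [10].
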